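# Sharp Limits for the Lasso in the Group-Sort-Fuse Procedure

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Group-Sort-Fuse procedure of Manole and Khalili estimates the order of a finite mixture by penalizing the distances between consecutive atoms of an overfitted model. Its theory fixes the upper bound $K$ on the order and excludes the plain Lasso. We determine exactly when the Lasso version has the oracle property, allowing $K$ to grow with the sample size $n$. We consider smooth families satisfying a second-order identifiability condition, with atoms sorted along a shortest path and a logarithmic penalty of fixed strength on the weights. When there are at least two true components, the global maximizer has the oracle property if and only if every shortest path through the true atoms turns at each interior atom and
$$K^{1/2}n^{-3/4}\ll\lambda_n\ll n^{-1/2}.$$
The turning condition is generic in dimension at least two. The window closes at $K\asymp\sqrt n$, and larger penalties cannot always compensate: on an open set of multivariate Gaussian location mixtures, no tuning rule consistently estimates both the order and the mixing measure unless $K=o(\sqrt n)$. Finally, for fixed $K\ge3$ and dimension at least $\max\{2,K-2\}$, paths and cycles are the only unweighted fusion graphs for which the Lasso is generically consistent.

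## 1. Introduction

Let $\{f(y;\theta):\theta\in\Theta\}$ be a family of densities with respect to a $\sigma$-finite measure $\nu$, where $\Theta\subseteq\mathbb R^d$ is compact and convex with nonempty interior. A mixing measure $G$ defines the density $p_G=\int f(\cdot;\theta)\,dG(\theta)$. We observe an i.i.d. sample $Y_1,\dots,Y_n$ from $p_0=p_{G_0}$, where
$$G_0=\sum_{k=1}^{K_0}\pi_{0k}\delta_{\theta_{0k}}$$
has positive weights and distinct atoms in the interior of $\Theta$. The order $K_0$ is unknown.

Many estimators of $K_0$ are available. They include information criteria (Gassiat and van Handel, 2013), merging rules (Guha et al., 2021), regularization over measures (De Castro et al., 2021) and spectral methods (Gassiat and Naulet, 2026). Fusion methods instead fit $K>K_0$ components and use a nonsmooth penalty to make the redundant atoms coincide. Chen and Khalili (2008) introduced this idea for $d=1$. Manole and Khalili (2021), henceforth MK, extended it to every dimension by sorting the atoms along a path. They called the result the Group-Sort-Fuse (GSF) procedure.

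For fixed $K$, MK prove order consistency and a nearly parametric rate under the SCAD, MCP and adaptive Lasso penalties. They point out that no tuning of the plain Lasso satisfies their conditions, and that on the real line this penalty telescopes to the range of the atoms. This agrees with experience in linear regression, where the Lasso cannot be both selection consistent and $\sqrt n$-consistent (Fan and Li, 2001; Zou, 2006). MK also find by simulation that the GSF is stable as $K$ increases, and that penalizing all pairs of atoms is less stable.

We show that in dimension at least two the telescoping obstruction generically disappears, and we find the obstructions that replace it. Under the regularity conditions of Section 3.1, our contributions for the estimator of Section 2 are the following.

1. We prove a lower bound on the penalty level needed to select the order, for every sequence $K=K_n>K_0$ (Theorem 1).
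2. We characterize the tuning sequences with the oracle property. For $K_0\ge2$, they exist exactly when the shortest paths through the true atoms have no straight angle and $K_n=o(\sqrt n)$ (Theorem 2).
3. We construct Gaussian mixtures at which $K_n=o(\sqrt n)$ is necessary even for consistency of the order and mixing measure, however the Lasso is tuned (Theorem 3).
4. For fixed $K$, we show that the all-pairs Lasso fails on open sets of mixtures where the sorted Lasso is efficient. When $d\ge K-2$, every graph other than a path or a cycle fails on some open set (Theorem 4).

To our knowledge, these are the first oracle results for a non-adaptive Lasso fusion penalty in multivariate mixtures, and the first sharp restriction on its upper bound $K$.

Section 2 defines the estimator, Section 3 states the results, and Section 4 discusses their scope. Proofs are in Supplements A–C.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $W_1$ for the first Wasserstein distance, and $\mathcal G_K$ for the mixing measures with at most $K$ atoms. The law of $Y_1$ is $P_0$, and $P_n$ is the empirical measure. The norm and inner product of $L^2(P_0)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The relations $a_n\ll b_n$ and $a_n\lesssim b_n$ mean $a_n=o(b_n)$ and $a_n=O(b_n)$.

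## 2. The GSF Method with the Lasso Penalty

Let $K=K_n>K_0$ be deterministic. A *configuration* consists of positive weights $\boldsymbol\pi=(\pi_1,\dots,\pi_K)$ summing to one and points $\boldsymbol\theta=(\theta_1,\dots,\theta_K)\in\Theta^K$. It *represents* the measure $G=\sum_j\pi_j\delta_{\theta_j}$. Put $l_n(G)=\sum_i\log p_G(Y_i)$ and, for a constant $\gamma>0$,
$$\varphi(\boldsymbol\pi)=-\gamma\sum_{j=1}^K\log(K\pi_j),\qquad \Lambda(\boldsymbol\theta)=\sum_{j=1}^{K-1}|\theta_{j+1}-\theta_j|.$$
Up to an additive constant, $\varphi$ is the default weight penalty of MK. We study any global maximizer $(\hat{\boldsymbol\pi},\hat{\boldsymbol\theta})$ of
$$L_n(\boldsymbol\pi,\boldsymbol\theta)=l_n(G)-\varphi(\boldsymbol\pi)-n\lambda\Lambda(\boldsymbol\theta).\tag{2.1}$$
Its mixing measure is denoted by $\hat G_n(\lambda)$, and its number of distinct atoms by $\hat K_n(\lambda)$.

The first two terms of (2.1) do not depend on the labelling. For $\lambda>0$, the maximizer therefore sorts its atoms along a shortest path, which for $d=1$ is the natural ordering. For $d\ge2$ this need not be a cluster ordering in the sense of MK. Their orderings are treated in Proposition 2.

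More generally, a simple graph $\Gamma$ on $\{1,\dots,K\}$ with edge set $E$ defines the penalty
$$\Lambda_\Gamma(\boldsymbol\theta)=\sum_{\{i,j\}\in E}|\theta_i-\theta_j|.$$
The *$\Gamma$-Lasso* maximizes (2.1) with $\Lambda_\Gamma$ in place of $\Lambda$. The complete graph gives the Lasso version of the naive method considered by MK.

## 3. Asymptotic Study

### 3.1. Preliminaries

Parametrize measures with $K_0$ atoms as $G_\xi$, where $\xi$ lists the first $K_0-1$ weights and all the locations. Let $\xi_0$ correspond to $G_0$. Define
$$U(\theta)=\frac{f(\cdot;\theta)}{p_0},\qquad s_G=\frac{p_G}{p_0}-1,\qquad \rho(\theta)=\min_k|\theta-\theta_{0k}|.$$
The score $S$ for $\xi$ at $\xi_0$ has entries $U(\theta_{0k})-U(\theta_{0K_0})$ for $k<K_0$, and $\pi_{0k}\nabla U(\theta_{0k})$ for $k\le K_0$. Put $I=P_0SS^\top$ and $S_n=\sqrt nP_nS$. We assume the following throughout.

**(A1)** *Smoothness.* The density $f$ is positive and three times continuously differentiable in $\theta$ near $\Theta$. There is $F\in L^4(P_0)$ with $F\ge1$ such that $U(\theta)\ge1/F$ and $|\partial^mU(\theta)|\le F$ for all $\theta\in\Theta$ and all multi-indices with $0\le|m|\le3$.

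**(A2)** *Identifiability.* The matrix $I$ is nonsingular, and there is $C>0$ such that $\int\rho^2dG\le C\|s_G\|$ for all $G\in\bigcup_n\mathcal G_{K_n}$.

Proposition 1 verifies these conditions for Gaussian location, Poisson and multinomial mixtures.

**Definition 1.** A *tuning rule* is a possibly data-dependent sequence $\hat\lambda_n\ge0$. It is

- *consistent* if $\mathbb P(\hat K_n=K_0)\to1$ and $W_1(\hat G_n,G_0)=o_p(1)$;
- *$\sqrt n$-consistent* if, in addition, $W_1(\hat G_n,G_0)=O_p(n^{-1/2})$;
- *oracle* if it is consistent and the parameter $\hat\xi$ of $\hat G_n$, suitably labelled, satisfies $\sqrt n(\hat\xi-\xi_0)=I^{-1}S_n+o_p(1)$.

The last expansion is that of the maximum likelihood estimator with known order.

A *route* is a polygonal path whose vertices are the true atoms, each listed once. Let $\Lambda_0$ be the length of a shortest route. Our geometric condition is the following.

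**(T)** *Turning.* In no shortest route does an atom lie on the segment joining its two neighbours.

Condition (T) holds if no three true atoms are collinear, and hence for almost every choice of atoms when $d\ge2$. It fails when $d=1$ and $K_0\ge3$. Define the critical penalty level
$$\lambda_n^*=\begin{cases}n^{-3/4},&K_0=1,\\ \min\{K_n^{1/2}n^{-3/4},\,n^{-1/2}\},&K_0\ge2\text{ and (T) holds},\\ n^{-1/2},&\text{(T) fails}.\end{cases}$$

### 3.2. Main Results

We begin with a lower bound that holds simultaneously along an initial segment of the regularization path.

**Theorem 1.** *For every $B>0$,*
$$\liminf_{n\to\infty}\mathbb P\big(\hat K_n(\lambda)>K_0\text{ for all }0\le\lambda\le B\lambda_n^*\big)>0.$$

The next result shows that this bound and the shrinkage bias are the only obstacles to efficient estimation.

**Theorem 2.** *Let $K_0\ge2$, and let $\lambda_n$ be deterministic.*

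1. *The sequence $\lambda_n$ is $\sqrt n$-consistent if and only if $\lambda_n^*\ll\lambda_n\lesssim n^{-1/2}$.*
2. *It is oracle if and only if $\lambda_n^*\ll\lambda_n\ll n^{-1/2}$.*
3. *An oracle tuning rule, deterministic or not, exists if and only if (T) holds and $K_n=o(\sqrt n)$. One such rule maximizes the BIC*
$$l_n(\hat G_n(\lambda))-\tfrac12(d+1)\hat K_n(\lambda)\log n$$
*over any finite grids containing a sequence as in part 2.*

*If $K_0=1$, then $\lambda_n$ is oracle if and only if $\lambda_n\gg n^{-3/4}$.*

When $K_n$ is of order $\sqrt n$ or larger, one might hope to keep consistency by accepting more bias. In general this is impossible.

**Theorem 3.** *Consider the Gaussian location family with identity covariance, where $d\ge2$ and $\Theta$ is a sufficiently large ball. There is a nonempty open set of mixing measures of order four, at each of which a consistent tuning rule exists if and only if $K_n=o(\sqrt n)$.*

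Our last theorem concerns the role of sorting.

**Theorem 4.** *Fix $K\ge3$ and $d\ge2$, and assume that (A1)–(A2) hold at every $G_0$ of order less than $K$. Consider the $\Gamma$-Lasso.*

1. *Suppose $\Gamma$ is a path or a cycle through all $K$ vertices. Then every sequence $n^{-3/4}\ll\lambda_n\ll n^{-1/2}$ is oracle at every such $G_0$ without three collinear atoms.*
2. *Suppose $\Gamma$ is any other graph and $d\ge K-2$. Then, for some $K_0<K$, there is a nonempty open set of measures of order $K_0$ at which no tuning rule is consistent.*
3. *Suppose $K\ge4$ and $\Gamma$ is complete, or is a tree other than a path. If $K_0=3$ and the true atoms form a triangle with all angles below $120^\circ$, then no tuning rule is consistent.*

### 3.3. Remarks

**(I) The regularity conditions.**

**Proposition 1.** *Conditions (A1)–(A2) hold for every sequence $K_n$ in the following families:*

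- *Gaussian location families with known covariance;*
- *products of Poisson distributions with $\Theta\subset(0,\infty)^d$;*
- *multinomial distributions with $M\ge2K_0$ trials and $\Theta$ inside the open $d$-dimensional simplex.*

The multinomial condition does not involve $K$, unlike the sufficient condition $M\ge3K-1$ used by MK.

**(II) Cluster orderings.** For fixed $K$, the same window holds in the original formulation of the GSF. Condition (C) of MK says that when the points $\theta_j$ form $K_0$ groups sufficiently close to the respective true atoms, the ordering lists the groups consecutively along one fixed route $\sigma$. Their condition (P2) scales the weight penalty with the Lipschitz constant of the fusion penalty, and we do the same here.

**Proposition 2.** *Fix $K>K_0\ge2$ and a cluster ordering satisfying (C). Suppose that no atom of $\sigma$ lies on the segment joining its neighbours. In (2.1), compute $\Lambda$ after applying this ordering, and replace $\varphi$ by $a_n\varphi$, where $a_n\asymp\max\{1,n\lambda_n\}$. Assume that a maximizer exists. Then a deterministic sequence $\lambda_n$ is oracle if and only if $n^{-3/4}\ll\lambda_n\ll n^{-1/2}$.*

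At the usual density estimation rate $(\log n/n)^{1/2}$, conditions (P2) and (P3) of MK require, respectively,
$$\lambda_n\lesssim n^{-3/4}(\log n)^{-1/4}\quad\text{and}\quad\lambda_n\gg(\log n/n)^{1/2}.$$
Every oracle sequence thus violates both conditions.

**(III) The source of the thresholds.** Informally, moving mass $w$ a distance $\varepsilon$ from a true atom, while preserving the mean, changes the density by order $w\varepsilon^2$. Noise favours such a split at the scale $w\varepsilon^2\asymp n^{-1/2}$. The small piece can travel along the route for free, but the remaining mass must recoil by order $w\varepsilon$. At a corner or an endpoint, this recoil lengthens the path. Since $\varphi$ permits $w\asymp1/K$, the cheapest split costs $\lambda n^{3/4}K^{-1/2}$ when $K\le\sqrt n$. At a straight angle it costs nothing.

The latter case resembles the failure of the fused Lasso on staircase signals (Rojas and Wahlberg, 2014). Theorem 4 has a different cause: at a vertex of degree three or more, a nearly weightless atom can shorten the network by acting as a Steiner point.

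**(IV) Related techniques.** Lemmas 1 and 2 are versions of known facts about the local geometry of mixtures; see Gassiat and van Handel (2014), Ho and Nguyen (2016), and Manole and Ho (2022). For Gaussian and Poisson mixtures, Zhang and Volgushev (2026) prove tightness of the likelihood ratio with no bound on the fitted order. We include short proofs of the forms we need.

The function $H$ in the proof of Theorem 3 is analogous to the precertificate of Duval and Peyré (2015), used for mixtures by De Castro et al. (2021). Its sign plays the role of the irrepresentable condition of Zhao and Yu (2006).

## 4. Conclusion and Discussion

Under (A1)–(A2), the sorted Lasso selects the order and estimates efficiently at generic multivariate mixtures, without adaptive weights or refitting. For $K_0\ge2$, it can do so precisely when $K_n=o(\sqrt n)$.

Our results are pointwise in $G_0$ and concern global maximizers. Theorems 1–4 keep $\gamma$ fixed, and a stronger weight penalty could change their conclusions. Theorem 2 does not characterize consistency at rates slower than $n^{-1/2}$, and the example in Theorem 3 has very unequal weights. We do not know whether the full classification in Theorem 4 holds for $2\le d<K-2$.

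# Supplementary Material

## Supplement A: Notation

Partition $\Theta$ into the Voronoi cells $\mathcal V_1,\dots,\mathcal V_{K_0}$ of the true atoms, breaking ties arbitrarily. For a mixing measure $G$, let $\bar\pi_k=G(\mathcal V_k)$. Let $\mu_k$ be its conditional mean on $\mathcal V_k$, with $\mu_k=\theta_{0k}$ if $\bar\pi_k=0$. These quantities form a parameter $\xi(G)$. Put
$$G^\circ=G_{\xi(G)},\qquad Q(G)=\sum_k\int_{\mathcal V_k}|\theta-\mu_k|^2dG,\qquad D(G)=|\xi(G)-\xi_0|+Q(G).$$
For a configuration, $\boldsymbol\theta^\circ$ is obtained by replacing each $\theta_j$ by the mean of its cell.

The function $D$ is bounded, and $Q(G)\le\int\rho^2dG\le CD(G)$. Moreover, $D(G)\to0$ if and only if $W_1(G,G_0)\to0$. If $G\in\mathcal G_{K_0}$ and $D(G)$ is small, then $G$ has one atom in each cell, so $G=G^\circ$ and $D(G)\asymp W_1(G,G_0)$.

Write $\ell_n(G)=l_n(G)-l_n(G_0)$. The norm $\|q\|_{C^2}$ is the supremum over $\Theta$ of $q$ and its derivatives through order two. Positive constants $c,C$ may change between occurrences. They do not depend on $n$ or $\lambda$, and they depend on $K$ only when $K$ is fixed. Inequalities involving stochastic order symbols hold with probability tending to one.

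## Supplement B: Results from Other Papers

**Theorem B.1** (van der Vaart, 1998, Examples 19.7 and 19.8). *Let $\{g_t\}$ be indexed by a compact Euclidean set. If $g_t$ is continuous in $t$ and has an integrable envelope, then $\sup_t|(P_n-P_0)g_t|=o_p(1)$. If the $g_t$ are square integrable and Lipschitz in $t$ with a square-integrable Lipschitz constant, this supremum is $O_p(n^{-1/2})$.*

**Theorem B.2** (Fermat–Torricelli). *If all angles of a triangle are below $120^\circ$, the sum of the distances to its vertices has a unique minimizer, which lies in the interior of the triangle.*

## Supplement C: Proofs

### C.1. Auxiliary Results

**Lemma 1.** *For $G\in\mathcal G_K$ and $q\in C^2(\Theta)$,*
$$\Big|\int q\,d(G-G^\circ)\Big|\le C\|q\|_{C^2}Q(G),\qquad\Big|\int q\,d(G-G_0)\Big|\le C\|q\|_{C^2}D(G).\tag{S.1}$$
*Furthermore, $|s_G|\le CF\,D(G)$ and $\|s_G\|\ge cD(G)$.*

*Proof.* Expand $q$ around $\mu_k$ on each cell. The linear terms integrate to zero, which gives the first inequality. The second follows because $\xi\mapsto\int q\,dG_\xi$ is Lipschitz with constant $C\|q\|_{C^2}$. Taking $q=U$ gives the bound on $|s_G|$.

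Expansion around the true atoms gives
$$s_G=\sum_k\big\{(\bar\pi_k-\pi_{0k})U(\theta_{0k})+\bar\pi_k(\mu_k-\theta_{0k})^\top\nabla U(\theta_{0k})\big\}+O\Big(F\int\rho^2dG\Big).$$
By (A2), the sum has norm at most $C\|s_G\|$. Since $I$ is nonsingular, each of $|\bar\pi_k-\pi_{0k}|$ and $\bar\pi_k|\mu_k-\theta_{0k}|$ is at most $C\|s_G\|$. As $\Theta$ is bounded, so is $\pi_{0k}|\mu_k-\theta_{0k}|$. Finally, $Q(G)\le C\|s_G\|$ by (A2). ∎

**Lemma 2.** *Uniformly over $G\in\mathcal G_K$,*
$$\ell_n(G)\le nP_ns_G-cnD(G)^2,\qquad |nP_ns_G|\le O_p(\sqrt n)D(G).\tag{S.2}$$
*In particular, $\sup_G\ell_n(G)=O_p(1)$. For every $M$, uniformly over $D(G)\le M/\sqrt n$,*
$$\ell_n(G)=nP_ns_G-\tfrac n2\|s_G\|^2+o_p(1),\tag{S.3}$$
$$l_n(G)-l_n(G^\circ)\le O_p(\sqrt n)Q(G).\tag{S.4}$$

*Proof.* We have $P_0U\equiv1$, and (A1) allows differentiation under the integral. Theorem B.1 therefore gives
$$\|P_nU-1\|_{C^2}=O_p(n^{-1/2}).\tag{S.5}$$
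With (S.1), this proves the second part of (S.2).

The function $(\theta,\theta')\mapsto(P_n-P_0)[U(\theta)U(\theta')]$ is uniformly $o_p(1)$, as are its derivatives of order at most two in each argument. Applying (S.1) in each argument gives
$$P_ns_G^2=\|s_G\|^2+o_p(1)D(G)^2.$$
For $x>-1$ and $0<\tau\le1$,
$$\log(1+x)\le\tau^{-1}\log(1+\tau x)\le x-\tau x^2/2+\tau^2x^3/3.$$
Take $x=s_G$. Since $P_n|s_G|^3\le CD(G)^3P_nF^3$ and $D$ is bounded, Lemma 1 and a sufficiently small fixed $\tau$ yield the first part of (S.2).

Because $1+s_G\ge1/F$,
$$|\log(1+s_G)-s_G+s_G^2/2|\le F|s_G|^3\le CF^4D(G)^3.$$
This proves (S.3).

Finally, $\log x\le x-1$ gives
$$l_n(G)-l_n(G^\circ)\le n\int q\,d(G-G^\circ),\qquad q(\theta)=P_n\frac{U(\theta)}{1+s_{G^\circ}}-1.$$
Here $\|q\|_{C^2}\le\|P_nU-1\|_{C^2}+CD(G)P_nF^3=O_p(n^{-1/2})$, so (S.1) proves (S.4). ∎

Since $s_{G_\xi}=(\xi-\xi_0)^\top S+O(F|\xi-\xi_0|^2)$, equation (S.3) implies, uniformly over bounded $h$,
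$$\ell_n(G_{\xi_0+h/\sqrt n})=h^\top S_n-\tfrac12h^\top Ih+o_p(1).\tag{S.6}$$

**Lemma 3.** *The penalty $\varphi$ is nonnegative, and $\varphi(\boldsymbol\pi)\le M$ implies $\min_j\pi_j\ge c_M/K$ for some $c_M>0$. Conversely, suppose $G$ has at most $K_0+1$ atoms, all of mass at least $c_0/K$. Then $G$ has a representation with $\varphi\le C/c_0$ that lists the copies of each atom consecutively, with the atoms in any prescribed order.*

*Proof.* The first claims follow from
$$\varphi(\boldsymbol\pi)=\gamma\sum_j\{K\pi_j-1-\log(K\pi_j)\},$$
in which every summand is nonnegative. For the converse, let $w_i$ be the masses of $G$. Choose positive integers $m_i$ summing to $K$ with $|m_i-Kw_i|\le K_0+2$, and divide the $i$th atom into $m_i$ equal copies. Then
$$\varphi=\gamma\sum_im_i\log\frac{m_i}{Kw_i}\le\gamma\sum_i\frac{(m_i-Kw_i)^2}{Kw_i}\le C/c_0.\qquad∎$$

Compare the maximizer with such a representation of $G_0$ along a shortest route. Writing $D=D(\hat G_n)$ and using (S.2), we obtain, simultaneously for all $\lambda$,
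$$\varphi(\hat{\boldsymbol\pi})+n\lambda\{\Lambda(\hat{\boldsymbol\theta})-\Lambda_0\}+cnD^2\le O_p(\sqrt n)D+C.\tag{S.7}$$

### C.2. Proof of Theorem 1

Fix $\varepsilon_0>0$ such that the ball of radius $2\varepsilon_0$ around each true atom lies in its cell. A *split sequence* $G_n$ is obtained from $G_0$ by replacing one term $\pi_{0k}\delta_{\theta_{0k}}$ with
$$w_n\delta_{\theta_{0k}+\varepsilon_nu}+(\pi_{0k}-w_n)\delta_{\theta_{0k}-\varepsilon_n'u},\qquad\varepsilon_n'=\frac{w_n\varepsilon_n}{\pi_{0k}-w_n}.$$
We require $|u|=1$, $0<w_n\le\pi_{0k}/2$, $0<\varepsilon_n\le\varepsilon_0$ and $w_n\varepsilon_n^2\asymp n^{-1/2}$. Thus $G_n^\circ=G_0$ and $Q(G_n)\asymp n^{-1/2}$.

**Lemma 4.** *For every split sequence and every $B>0$,*
$$\liminf_{n\to\infty}\mathbb P\Big(l_n(G_n)>l_n(G)+B\{1+\sqrt nD(G)\}\text{ for all }G\in\mathcal G_{K_0}\Big)>0.$$

*Proof.* For $G\in\mathcal G_{K_0}$, with $D=D(G)$,
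$$nP_ns_G\le\sqrt n|S_n|D+O_p(\sqrt n)D^2.$$
When $D$ is below a small constant, this follows from $G=G^\circ$, Taylor expansion and (S.5). Otherwise it follows from (S.2). Hence, with probability tending to one,
$$\sup_{G\in\mathcal G_{K_0}}\{\ell_n(G)+B\sqrt nD(G)\}\le C(|S_n|+B)^2.\tag{S.8}$$

Put $r_n=\sqrt ns_{G_n}$ and $Z_n=\sqrt nP_nr_n$. Then $P_0r_n=0$ and $|r_n|\le CF$. By (S.3),
$$\ell_n(G_n)\ge Z_n-C-o_p(1).\tag{S.9}$$

We claim that $r_n$ stays away from the span of $S$. Let $h_n^\top S$ be its orthogonal projection, so that $h_n$ is bounded. Translate the part of $G_n$ in each cell and rescale its mass, to obtain $\widetilde G_n$ with $\xi(\widetilde G_n)=\xi_0-h_n/\sqrt n$. Then $Q(\widetilde G_n)\asymp n^{-1/2}$. The bounds in (A1), including those on third derivatives, give
$$\int U\,d(\widetilde G_n-\widetilde G_n^\circ)=\int U\,d(G_n-G_0)+O\big(Fn^{-1/2}Q(G_n)\big).$$
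Consequently $\sqrt ns_{\widetilde G_n}=r_n-h_n^\top S+O(Fn^{-1/2})$. Lemma 1 now shows that $\|r_n-h_n^\top S\|\ge c$ for large $n$.

By the Lindeberg central limit theorem, every subsequence has a further subsequence along which $(S_n,Z_n)$ converges to a nondegenerate Gaussian vector. Such a vector charges each open set $\{(s,z):z>C+C(|s|+B)^2\}$. The claim follows from (S.8) and (S.9). ∎

*Proof of Theorem 1.* We construct a split sequence whose atoms lie on a path of length at most $\Lambda_0+C/(n\lambda_n^*)$.

- If $K_0=1$, take $w_n=1/2$ and $\varepsilon_n=\varepsilon_0n^{-1/4}$. The length is $2\varepsilon_n$.
- If (T) fails, split an atom at a straight angle of a shortest route, in the direction of that route. Take $w_n=\pi_{0k}/2$ and $\varepsilon_n=\varepsilon_0n^{-1/4}$. The length remains $\Lambda_0$.
- Otherwise, split the first atom $\theta_{0k}$ of a shortest route, with $u$ pointing to the second atom. Take
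$$w_n=\tfrac12\pi_{0k}\max\{K^{-1},n^{-1/2}\},\qquad\varepsilon_n=\varepsilon_0\min\{K^{1/2}n^{-1/4},1\}.$$
The length is $\Lambda_0+\varepsilon_n'$, and $\varepsilon_n'\asymp1/(n\lambda_n^*)$.

By Lemma 3, $G_n$ has a representation whose total penalty is at most $n\lambda\Lambda_0+C(1+B)$ for all $\lambda\le B\lambda_n^*$.

Every representation of a measure $G\in\mathcal G_{K_0}$ has length at least $\Lambda_0-CD(G)$. For small $D(G)$ this holds because the path visits all the $\mu_k$, and otherwise it is trivial after enlarging $C$. Since $\lambda_n^*\le n^{-1/2}$, its total penalty is at least $n\lambda\Lambda_0-CB\sqrt nD(G)$. Apply Lemma 4 with a sufficiently large constant. On the event there, no such configuration maximizes (2.1) for any $\lambda\le B\lambda_n^*$. ∎

### C.3. Proof of Theorem 2

The main tool is the following inequality. It shows that dispersing atoms near a corner lengthens a path, with constants independent of the number of atoms.

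**Lemma 5.** *Divide a configuration into $K_0\ge2$ consecutive blocks $\mathcal I_k$, with masses $\bar\pi_k$ and distinct weighted means $\mu_k$. Let $u_k$ be the unit vector from $\mu_k$ to $\mu_{k+1}$, and set $u_0=u_{K_0}=0$. Then*
$$\Lambda(\boldsymbol\theta)\ge\sum_{k<K_0}|\mu_{k+1}-\mu_k|+\frac12\sum_k(1-u_{k-1}^\top u_k)\sum_{j\in\mathcal I_k}\frac{\pi_j}{\bar\pi_k}|\theta_j-\mu_k|.$$

*Proof.* Let $x_1,\dots,x_m$ be the points of block $k$, with normalized weights $q_1,\dots,q_m$. Put $e_j=x_{j+1}-x_j$ and $t_j=q_1+\dots+q_j$ for $j<m$. Then
$$\mu_k-x_1=\sum_j(1-t_j)e_j,\qquad x_m-\mu_k=\sum_jt_je_j.$$
Bound the length of the edge from block $k$ to block $k+1$ below by its inner product with $u_k$. After subtracting $\sum_k|\mu_{k+1}-\mu_k|$, the contribution of block $k$ is
$$\sum_j\Big[|e_j|-e_j^\top\{(1-t_j)u_{k-1}+t_ju_k\}\Big].$$
For $|u|,|v|\le1$ and $t\in[0,1]$,
$$|(1-t)u+tv|\le\{1-2t(1-t)(1-u^\top v)\}^{1/2}\le1-t(1-t)(1-u^\top v).$$
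The contribution is therefore at least $(1-u_{k-1}^\top u_k)\sum_jt_j(1-t_j)|e_j|$. To finish, note that
$$\sum_iq_i|x_i-\mu_k|\le\sum_{i,l}q_iq_l|x_i-x_l|\le2\sum_jt_j(1-t_j)|e_j|.\qquad∎$$

**Lemma 6.** *Assume $K_0\ge2$ and (T). There are $\delta,c,C>0$ such that the following hold for configurations of any size.*

*(a) If $\max_j\rho(\theta_j)\le\delta$, $D(G)\le\delta$ and $\Lambda(\boldsymbol\theta)\le\Lambda_0+\delta$, then the labels in each cell are consecutive, and*
$$\Lambda(\boldsymbol\theta)\ge\Lambda(\boldsymbol\theta^\circ)+cA,\qquad\Lambda(\boldsymbol\theta^\circ)\ge\Lambda_0-CD(G),\qquad A:=\sum_j\pi_j|\theta_j-\theta_j^\circ|.\tag{S.10}$$

*(b) Every configuration satisfies $\Lambda(\boldsymbol\theta)\ge\Lambda_0-CD(G)$.*

*Proof.* Call a finite sequence of true atoms a *walk* if it contains every true atom and adjacent entries are distinct. By the triangle inequality, any sequence containing every true atom has length at least $\Lambda_0$.

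We first show that a walk of length $\Lambda_0$ has no repetitions. Deleting an occurrence of a repeated atom cannot shorten such a walk. That occurrence must therefore lie strictly between two neighbours, and deleting it leaves another walk of length $\Lambda_0$. Continue until a single repetition remains. Its two occurrences are nonadjacent, and each lies between its neighbours. Deleting one leaves a shortest route that violates (T).

Only finitely many walks have length at most $2\Lambda_0$. Hence there is $\eta>0$ such that every walk shorter than $\Lambda_0+\eta$ is a shortest route.

For (a), record the successive cells visited by $\boldsymbol\theta$, omitting consecutive repetitions. For small $\delta$, every cell is visited. If $\Delta$ is the smallest distance between true atoms, the resulting walk has length at most
$$\frac{\Lambda_0+\delta}{1-2\delta/\Delta}<\Lambda_0+\eta.$$
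It is therefore a shortest route. By (T) and continuity, the factors $1-u_{k-1}^\top u_k$ in Lemma 5 are bounded away from zero. This gives the first inequality in (S.10). The second follows from $|\mu_k-\theta_{0k}|\le D(G)$.

For (b), we may assume that $D(G)$ is small and $\Lambda(\boldsymbol\theta)\le\Lambda_0$. Delete the points with $\rho(\theta_j)>\delta$ and renormalize the weights. The deleted mass is at most $\delta^{-2}\int\rho^2dG\le CD(G)$, so the new measure $G'$ satisfies $D(G')\le CD(G)$. Deletion does not lengthen the path, and (a) applies to the new configuration. ∎

*Proof of Theorem 2.* In Steps 1–3, assume $K_0\ge2$ and $\lambda_n^*\ll\lambda_n\lesssim n^{-1/2}$. Then (T) holds and
$$K=o(\sqrt n),\qquad K\sqrt n=o\{(n\lambda_n)^2\}.\tag{S.11}$$
The quantities $D$, $Q$ and $A$ refer to the maximizer.

**Step 1: Localizing all the atoms.** Inequality (S.7) and Lemma 6(b) give
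$$D=O_p(n^{-1/2}),\qquad\varphi(\hat{\boldsymbol\pi})=O_p(1),\qquad n\lambda_n\{\Lambda(\hat{\boldsymbol\theta})-\Lambda_0\}\le O_p(1).$$
By Lemma 3, $1/\min_j\hat\pi_j=O_p(K)$. Hence
$$\max_j\rho(\hat\theta_j)^2\le O_p(K)\int\rho^2d\hat G_n=O_p(K/\sqrt n)=o_p(1).$$
Thus (S.10) holds with probability tending to one, and it implies $n\lambda_nA=O_p(1)$.

**Step 2: Exact fusion.** We have
$$Q\le A\max_j|\hat\theta_j-\hat\theta_j^\circ|\le\frac{A^2}{\min_j\hat\pi_j}=O_p\Big(\frac K{n\lambda_n}\Big)A.$$
Compare the maximizer with $(\hat{\boldsymbol\pi},\hat{\boldsymbol\theta}^\circ)$, which has the same weight penalty. By (S.10), (S.4) and (S.11),
$$cn\lambda_nA\le l_n(\hat G_n)-l_n(\hat G_n^\circ)\le O_p\Big(\frac{K\sqrt n}{n\lambda_n}\Big)A=o_p(n\lambda_n)A.$$
So $A=0$ with probability tending to one. With Step 1, this proves sufficiency in part 1.

**Step 3: Efficiency.** Suppose also that $\lambda_n\ll n^{-1/2}$, and put $\tilde\xi=\xi_0+I^{-1}S_n/\sqrt n$. Move each fused block and rescale its weights so that the configuration represents $G_{\tilde\xi}$. The total penalty changes by at most
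$$C(K+n\lambda_n)|\tilde\xi-\hat\xi|=o_p(1).$$
Hence $l_n(\hat G_n)\ge l_n(G_{\tilde\xi})-o_p(1)$. The quadratic expansion (S.6) gives $\sqrt n(\hat\xi-\tilde\xi)=o_p(1)$.

**Step 4: Necessity.** Theorem 1, applied along subsequences, shows that every consistent deterministic sequence satisfies $\lambda_n\gg\lambda_n^*$.

Now let $\hat\lambda_n$ be any $\sqrt n$-consistent rule, and put $\hat h=\sqrt n(\hat\xi-\xi_0)$. For fixed $\varepsilon>0$, contract all fitted atoms towards $\theta_{01}$ by the factor $1-\varepsilon/\sqrt n$. Let $v$ have zero weight coordinates and location coordinates $\theta_{0k}-\theta_{01}$. Optimality and (S.6) imply
$$\varepsilon\sqrt n\hat\lambda_n\Lambda(\hat{\boldsymbol\theta})\le\varepsilon v^\top(S_n-I\hat h)+\tfrac12\varepsilon^2v^\top Iv+o_p(1).$$
Since $\Lambda(\hat{\boldsymbol\theta})\ge\Lambda_0-o_p(1)$ and $\Lambda_0>0$, we get $\sqrt n\hat\lambda_n=O_p(1)$. For an oracle rule, $S_n-I\hat h=o_p(1)$. As $\varepsilon$ is arbitrary, $\sqrt n\hat\lambda_n=o_p(1)$ in that case. This completes parts 1 and 2.

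If (T) fails or $K_n\ne o(\sqrt n)$, then $\lambda_n^*\asymp n^{-1/2}$ along a subsequence. An oracle rule would satisfy $\hat\lambda_n\le\lambda_n^*$ there with probability tending to one, contradicting Theorem 1. Otherwise the window in part 2 is nonempty.

**Step 5: The BIC.** By (S.6), the oracle member of the grid has $\ell_n=\frac12S_n^\top I^{-1}S_n+o_p(1)$. By (S.2), every measure has $\ell_n\le O_p(1)$, and every measure with fewer than $K_0$ atoms has $\ell_n\le O_p(\sqrt n)-cn$. With probability tending to one, the BIC therefore selects a fit with $K_0$ atoms whose likelihood is at least that of the oracle member. Inequality (S.2) gives $D=O_p(n^{-1/2})$ for this fit, and (S.6) gives the oracle expansion.

**Step 6: One true component.** Let $K_0=1$ and $\lambda_n\gg n^{-3/4}$, and write $\hat\Lambda=\Lambda(\hat{\boldsymbol\theta})$. Since $\Lambda_0=0$, (S.7) gives $D=O_p(n^{-1/2})$ and $n\lambda_n\hat\Lambda=O_p(1)$. As $Q\le\hat\Lambda^2$, the comparison in Step 2 gives
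$$n\lambda_n\hat\Lambda\le O_p(\sqrt n)\hat\Lambda^2=o_p(n\lambda_n)\hat\Lambda.$$
Thus $\hat\Lambda=0$ with probability tending to one. Moving the single fused atom does not change the penalty, so the argument of Step 3 applies. Necessity follows from Theorem 1. ∎

### C.4. Proof of Theorem 3

Suppose that $\theta_{01},\dots,\theta_{04}$ is the unique shortest route up to reversal. Let $\mathcal L(\xi)=\sum_{k\le3}|\mu_{k+1}-\mu_k|$ and $g=\nabla\mathcal L(\xi_0)$. Denote the location coordinates of $g$ by $g_1,\dots,g_4$. Define
$$H(\theta)=g^\top I^{-1}\langle S,U(\theta)\rangle,\qquad\theta_*=\tfrac12(\theta_{01}+\theta_{02}).$$

**Step 1: If $H(\theta_*)>0$, consistency requires $K_n=o(\sqrt n)$.** Suppose that $\hat\lambda_n$ is consistent, and work along a subsequence with $K_n\ge c\sqrt n$. With probability tending to one, $\hat G_n=G_{\hat\xi}$ and
$$\Lambda(\hat{\boldsymbol\theta})\ge\mathcal L(\hat\xi)\ge\Lambda_0-CD,$$
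where $D=D(\hat G_n)=o_p(1)$. Dividing (S.7) by $\sqrt n$ gives
$$\sqrt nD^2=o_p(1)(1+\sqrt n\hat\lambda_n).\tag{S.12}$$

Put $b=I^{-1}\langle S,U(\theta_*)\rangle$ and $r=U(\theta_*)-1-b^\top S$. Then $P_0r=0$, $\langle r,S\rangle=0$ and $g^\top b=H(\theta_*)$. Also $r\ne0$, since Gaussian densities with distinct means and their first derivatives are linearly independent.

Let $t=n^{-1/2}$ and $\xi'=\hat\xi-tb$. Let $\theta'$ be the midpoint of the first two atoms of $G_{\xi'}$, and set
$$G'=(1-t)G_{\xi'}+t\delta_{\theta'}.$$
Since $t\ge c/K$, Lemma 3 gives a representation of $G'$ with $\varphi\le C$ and length
$$\mathcal L(\xi')=\mathcal L(\hat\xi)-t\{H(\theta_*)+o_p(1)\}.$$

Write $s=s_{\hat G_n}$ and $r_n=(s_{G'}-s)/t$. Taylor expansion gives $r_n=r+O\{F(D+t)\}$. The same expansion applied to $P_nU-1$, together with (S.5), gives $\sqrt nP_nr_n=\sqrt nP_nr+o_p(1)$. Since $rS$ is centred and square integrable,
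$$P_n(r_ns)=(\hat\xi-\xi_0)^\top P_n(rS)+O_p(D^2+tD)=O_p(D^2+tD).$$
Condition (A1) also gives $P_n|r_ns^2/(1+s)|=O_p(D^2)$.

Now $l_n(G')-l_n(\hat G_n)=nP_n\log(1+x)$, where
$$x=\frac{tr_n}{1+s}=t\Big(r_n-r_ns+\frac{r_ns^2}{1+s}\Big),\qquad|x|\le CtF^2.$$
Since $F\in L^4(P_0)$, we have $\max_i|x(Y_i)|=o_p(1)$, and $nP_nx^2\le C$ with probability tending to one. Use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, and then (S.12). The criterion (2.1) at our representation of $G'$ exceeds its value at the maximizer by at least
$$\sqrt nP_nr-C-o_p(1)+\sqrt n\hat\lambda_n\{H(\theta_*)-o_p(1)\}.$$
The first term converges to a nondegenerate normal variable. The last is nonnegative with probability tending to one. The whole expression is therefore positive with probability bounded away from zero, a contradiction.

**Step 2: Choosing the atoms.** By translation, assume $\Theta$ is centred at the origin. In the first two coordinates, take $\theta_{0k}=Rx_k$, where
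$$x_1=(-10,0),\quad x_2=(10,0),\quad x_3=(16,19),\quad x_4=(0,18).$$
The squared distances for the pairs $12$, $23$, $34$ are $400$, $397$, $257$. Those for the pairs $14$, $24$, $13$ are $424$, $424$, $1037$. The stated route is therefore uniquely shortest, and it satisfies (T). Moreover, $\theta_*=0$ and $g_4=(-16,-1)/\sqrt{257}$.

Consider functions of the form
$$J(\theta)=\sum_{k=1}^4\{\alpha_k+\beta_k^\top(\theta-\theta_{0k})\}e^{-|\theta-\theta_{0k}|^2/2}.$$
The linear map from $(\alpha_k,\beta_k)_k$ to $(J(\theta_{0k}),\nabla J(\theta_{0k}))_k$ differs from the identity by $O(R^2e^{-257R^2/2})$. For large $R$, there is thus a unique such $J$ that vanishes at all four atoms, has zero gradient at the first three, and has gradient $g_4$ at the fourth. Its coefficients differ from these data by $O(R^2e^{-257R^2/2})$. Since $|x_4|^2=324$ and $|x_k|^2\ge100$ for all $k$,
$$J(0)=\frac{18R}{\sqrt{257}}e^{-324R^2/2}+O\big(R^3e^{-357R^2/2}\big).$$
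Fix $R$ so large that $J(0)>0$, and take $\Theta$ to contain the atoms in its interior.

**Step 3: Choosing the weights.** The function $g^\top I^{-1}S$ has inner product $g$ with $S$, and the weight coordinates of $g$ vanish. Hence the values $H(\theta_{0k})$ are all equal. Their $\pi_0$-average is $g^\top I^{-1}P_0S=0$. Reading off the location coordinates as well, we get
$$H(\theta_{0k})=0,\qquad\nabla H(\theta_{0k})=g_k/\pi_{0k}.\tag{S.13}$$
Furthermore, $H$ is a linear combination of the sections at the atoms of the kernel
$$\kappa(\theta,\theta')=\int\frac{f(\cdot;\theta)f(\cdot;\theta')}{p_0}\,d\nu$$
and of its first derivatives in $\theta'$.

Let $\pi_{01}\to1$, with $\pi_{04}/\pi_{0k}\to0$ for $k=2,3$. We eventually have $p_0\ge f(\cdot;\theta_{01})/2$. Dominated convergence shows that $\kappa$ converges, together with its derivatives, to
$$e^{(\theta-\theta_{01})^\top(\theta'-\theta_{01})}=\psi(\theta)\psi(\theta')e^{-|\theta-\theta'|^2/2},\qquad\psi(\theta)=e^{|\theta-\theta_{01}|^2/2}.$$
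By Step 2, the limiting interpolation system is invertible. Multiplying (S.13) by $\pi_{04}$ and passing to the limit gives
$$\pi_{04}H(0)\longrightarrow\psi(0)J(0)/\psi(\theta_{04})>0.$$
So $H(\theta_*)>0$ for some positive weights. This inequality, uniqueness of the shortest route, and (T) all persist under small changes of $G_0$. On the resulting open set, Step 1 proves necessity and Theorem 2 proves sufficiency. ∎

### C.5. Proof of Theorem 4

Let $\Lambda^{\mathrm{st}}$ be the minimum of $\Lambda_\Gamma(\boldsymbol\theta)$ over $\boldsymbol\theta\in\Theta^K$ containing every true atom. Let $\Lambda^{\mathrm{fus}}$ be the minimum when, in addition, every $\theta_j$ must be a true atom. Both are continuous functions of the true atoms.

**Lemma 7.** *If $\Lambda^{\mathrm{st}}<\Lambda^{\mathrm{fus}}$, no tuning rule for the $\Gamma$-Lasso is consistent.*

*Proof.* Call a configuration *accurate* if its measure has $K_0$ atoms and $D(G)\le\varepsilon$. For a sufficiently small fixed $\varepsilon$, every accurate configuration satisfies
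$$\Lambda_\Gamma(\boldsymbol\theta)\ge\Lambda^{\mathrm{fus}}-CD(G)\ge\tfrac12(\Lambda^{\mathrm{fus}}+\Lambda^{\mathrm{st}}).$$

First consider $\lambda\le n^{-3/4}$. In an assignment attaining $\Lambda^{\mathrm{fus}}$, some true atom carries at least two labels. Split that atom into equal masses with $\varepsilon_n=\varepsilon_0n^{-1/4}$, and distribute its labels between the two pieces. Dividing masses equally among labels gives $\varphi\le C$ and $\Lambda_\Gamma\le\Lambda^{\mathrm{fus}}+Cn^{-1/4}$. By Lemma 4, with probability bounded away from zero this configuration beats every accurate one, for all such $\lambda$.

Next consider $\lambda\ge n^{-3/4}$, and take points attaining $\Lambda^{\mathrm{st}}$. Give one label at each $\theta_{0k}$ the weight $(1-1/n)\pi_{0k}$, and divide the remaining mass equally among the other labels. Then $p_G\ge(1-1/n)p_0$, so $\ell_n(G)\ge-2$. Also $\varphi\le C\log n$. By Lemma 2, the criterion at this configuration exceeds that at every accurate one by at least
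$$\tfrac12n^{1/4}(\Lambda^{\mathrm{fus}}-\Lambda^{\mathrm{st}})-C\log n-O_p(1).$$
This is positive with probability tending to one.

With probability bounded away from zero, therefore, no value of $\lambda$ has an accurate maximizer. ∎

*Proof of Theorem 4.* **Part 1.** For the path, apply Theorem 2. For the cycle, take routes and walks to be closed. The proof of Lemma 5 is unchanged once the closing edge is included, with $u_0=u_{K_0}$ the unit vector from $\mu_{K_0}$ to $\mu_1$. The deletion argument in Lemma 6 also applies to closed walks. Without three collinear atoms, no closed route has a straight angle. Thus (S.7) and Lemma 6 hold for the cycle, and Steps 1–3 and 6 of Section C.3 give the claim.

**Part 2.** If $\Gamma$ is disconnected, take any $G_0$ with $K_0=1$. Represent an equal-mass split sequence by placing one connected component at the first piece and all other vertices at the second. Then $\Lambda_\Gamma=0$, and the weights can be chosen so that $\varphi\le C$. By Lemma 4, with probability bounded away from zero, $\hat K_n(\lambda)>1$ for all $\lambda$.

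A connected graph that is neither a path nor a cycle has a vertex $v$ of degree $q\ge3$. Take $K_0=K-1$ atoms forming a regular simplex of side $a$ in the interior of $\Theta$. This is possible because $d\ge K-2$. Every assignment of the labels onto the true atoms identifies exactly one pair, so $\Lambda^{\mathrm{fus}}=a(|E|-1)$.

Now place the vertices other than $v$ at distinct true atoms, and place $v$ at the centroid of its neighbours. Its distance to each neighbour is $a\sqrt{(q-1)/(2q)}$. Since $q>2$,
$$\Lambda^{\mathrm{st}}\le a\Big(|E|-q+\sqrt{q(q-1)/2}\Big)<a(|E|-1).$$
The strict inequality persists on an open set, where Lemma 7 applies.

**Part 3.** Put $m(x)=\sum_{k=1}^3|x-\theta_{0k}|$ and $m_0=\min_km(\theta_{0k})$. By Theorem B.2, some point $x_*$ of the triangle has $m(x_*)<m_0$.

Suppose $\Gamma$ is a tree. By connectedness, every assignment onto the true atoms uses at least two sides of the triangle, so $\Lambda^{\mathrm{fus}}\ge m_0$. Take a vertex of degree at least three. Place three of its branches at the three true atoms, and everything else at $x_*$. This gives $\Lambda^{\mathrm{st}}\le m(x_*)$.

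Suppose $\Gamma$ is complete, and let $\Pi$ be the perimeter of the triangle. Choose one label at each true atom, and count only the edges meeting these three labels. This gives $\Lambda^{\mathrm{fus}}\ge\Pi+(K-3)m_0$. Placing the other $K-3$ labels at $x_*$ gives $\Lambda^{\mathrm{st}}\le\Pi+(K-3)m(x_*)$.

In both cases Lemma 7 applies. ∎

### C.6. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* In all three families, (A1) holds with $F(y)=Ce^{C|y|}$. Every polynomial in $\theta$ of degree at most $2K_0$ has an unbiased estimator in $L^2(P_0)$, built from Hermite polynomials or falling factorials.

Let $Z$ be such an estimator of $\prod_k|\theta-\theta_{0k}|^2$. This polynomial is at least $c\rho^2$ on $\Theta$, and $P_0Z=0$. For every mixing measure $G$,
$$c\int\rho^2dG\le\langle Z,s_G\rangle\le\|Z\|\,\|s_G\|.$$

Next, suppose that $\sum_k\{a_kU(\theta_{0k})+b_k^\top\nabla U(\theta_{0k})\}=0$. Integrating against unbiased estimators gives
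$$\sum_k\{a_kq(\theta_{0k})+b_k^\top\nabla q(\theta_{0k})\}=0$$
for every polynomial $q$ of degree at most $2K_0-1$. Taking $q$ to be an arbitrary affine function times $\prod_{l\ne k}|\theta-\theta_{0l}|^2$ shows that $a_k=0$ and $b_k=0$. Thus $I$ is nonsingular. ∎

*Proof of Proposition 2.* Let $\Lambda_\sigma$ be the length of $\sigma$, and first suppose $n^{-3/4}\ll\lambda_n\ll n^{-1/2}$. Then $1\lesssim a_n\ll\sqrt n$. Comparison with a fixed representation of $G_0$ gives
$$a_n\varphi(\hat{\boldsymbol\pi})+cnD^2\le O_p(\sqrt n)D+Ca_n.$$
Hence $D=o_p(1)$ and $\varphi(\hat{\boldsymbol\pi})=O_p(1)$. As $K$ is fixed, Lemma 3 gives $1/\min_j\hat\pi_j=O_p(1)$, and so $\max_j\rho(\hat\theta_j)=o_p(1)$. Condition (C) and Lemma 5 now yield (S.10) with $\Lambda_\sigma$ in place of $\Lambda_0$.

Move every fitted atom to its nearest true atom, and rescale the weights within cells to represent $G_0$. This changes $\varphi$ by at most $CD$. Comparison with this configuration gives
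$$cn\lambda_nA+cnD^2\le O_p(\sqrt n)D+C(a_n+n\lambda_n)D=O_p(\sqrt n)D.$$
Thus $D=O_p(n^{-1/2})$ and $n\lambda_nA=O_p(1)$. Steps 2 and 3 of Section C.3 now apply, with $a_n+n\lambda_n=o(\sqrt n)$ in place of $K+n\lambda_n$ in Step 3.

Conversely, suppose $\lambda_n$ is oracle. By (C), the contraction in Step 4 of Section C.3 preserves the route, so that step gives $\lambda_n\ll n^{-1/2}$.

Assume that $\lambda_n\lesssim n^{-3/4}$ along a subsequence. Choose a representation of $G_0$ minimizing $\varphi$, with value $\varphi_0$. Some true atom carries at least two labels. Split off its lightest label with $\varepsilon_n=\varepsilon_0n^{-1/4}$, keeping all weights fixed. This is a split sequence, and by (C) its total penalty is at most
$$a_n\varphi_0+n\lambda_n\Lambda_\sigma+C.$$
By the rescaling argument above, every configuration with $K_0$ atoms and small $D(G)$ has total penalty at least
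$$a_n\varphi_0+n\lambda_n\Lambda_\sigma-C\sqrt nD(G).$$
Lemma 4 then contradicts consistency. ∎
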